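\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, algorithm, algpseudocode, hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Law}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{Certifying MCMC convergence with common random numbers: from density ratios to conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the Wasserstein distance between a Markov chain and its stationary distribution by an average over common random number (CRN) simulations. The second copy of the chain starts from the output of a preliminary run, moved by one step of an auxiliary kernel that we call a probe. For a probe that ignores its input we recover the bound of Sixta, Rosenthal and Brown, whose constant is a norm of a density ratio and is typically exponential in the dimension. For a probe that preserves the target, the constant is governed by an inverse conductance, and no normalizing constant, warm start or reversibility of the sampler is needed. We show that the dependence on the conductance is optimal in total variation, and we give a confidence bound that is valid for every number of simulations. For a Gibbs sampler on a high-temperature Ising model with $q$ spins, our bound is small after order $q\log q$ iterations, while the earlier bound with any product proposal is vacuous for order $q^2$ iterations. We also obtain explicit constants for Bayesian logistic regression.
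\end{abstract}

\tableofcontents

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm samples from its target $\pi$ only in the limit, so its user has to choose a burn-in period. Diagnostics such as that of Gelman and Rubin \cite{gr} can reveal that a choice is too short. They cannot certify that it is long enough, because all of the simulated chains may have missed the same part of the state space. Formal impossibility results of this kind appear in \cite{agt,smola}. A certificate must therefore combine simulation with some information about the target as a whole, and one would like to need as little of that information as possible.

Common random number (CRN) simulation drives two copies $X_n,Y_n$ of the chain with the same random inputs and records their distance. Johnson \cite{johnson} turned such simulations into a total variation bound by assuming a known rejection sampler for $\pi$. Sixta, Rosenthal and Brown \cite[Theorems 3.1 and 3.2]{srb} extended this idea to the Wasserstein distance. If $Y_0\sim\nu$ is independent of $X_0$ and $\pi\ll\nu$, they show for $r\ge p\ge1$ and $s\ge1$ that
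\begin{equation}\label{eq:srb}
W_{d,p}(\Law(X_n),\pi)\le K_s(\pi,\nu)^{1/r}\,E[d(X_n,Y_n)^{rs}]^{\frac1{rs}},
\qquad K_s(\pi,\nu)=\Big\|\frac{\mathrm d\pi}{\mathrm d\nu}\Big\|_{L^{s/(s-1)}(\nu)}.
\end{equation}
Other simulation bounds use lagged couplings \cite{bjv}, couplings of two different kernels \cite{bm}, or weighted particles \cite{cd}. Conditions under which CRN is the best coordinatewise coupling are given in \cite{sr}.

The main limitation of \eqref{eq:srb} is its constant, as its authors point out. Evaluating it requires a bound on the normalizing constant of $\pi$. Moreover $K_s(\pi,\nu)^s\ge e^{\mathrm{KL}(\pi\|\nu)}$, which typically grows exponentially with the dimension. The confidence interval for \eqref{eq:srb} in \cite{srb} is also only asymptotic in the number of simulations.

We address these points by changing how the second copy is started. We first make an independent run of $n$ iterations, and then take $Y_0$ to be the result of one step of a kernel $Q$ from its end point. We call $Q$ the probe. Theorem \ref{thm:main} gives a bound of the form \eqref{eq:srb} for an arbitrary probe, and it reduces exactly to \eqref{eq:srb} when $Q(x,\cdot)=\nu$. When $Q$ preserves $\pi$, the constant is controlled by the conductance $\Phi(Q)$. For instance, if $Q$ is a random-scan Gibbs kernel on a finite space, then every sampler for $\pi$, from every initial distribution, satisfies
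\[
\|\Law(X_n)-\pi\|_{TV}\le4\Big(1+\frac1{\Phi(Q)}\Big)\Pr(X_n\ne Y_n).
\]

The reason for the gain is as follows. The bound \eqref{eq:srb} needs $\nu$ to land in every region that the sampler might have missed. A probe only needs to step out of the region that the sampler has found. The difficulty is that conductance describes a step taken from a restriction of $\pi$, while the probe starts from the unknown law of $X_n$. We show that the same CRN simulation controls this discrepancy.

Section \ref{sec:background} fixes notation. Section \ref{sec:main} contains the main theorem, estimates of its constant, a finite-sample confidence bound, matching lower bounds, and comparisons with earlier methods. Section \ref{sec:ising} proves a separation from \eqref{eq:srb} for the Ising model, and Section \ref{sec:logit} treats Bayesian logistic regression. The longer proofs are in the Appendix.

\section{Background and Notation}\label{sec:background}

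\paragraph{Metrics on distributions} Let $\X$ be a Polish space and $d$ a Borel measurable metric on it, which need not generate the topology. All sets and functions are measurable. For a random variable $U$ we write $\|U\|_p=E[|U|^p]^{1/p}$. The Wasserstein distance $W_{d,p}(\mu,\pi)$ is the infimum of $\|d(X,Z)\|_p$ over couplings of $X\sim\mu$ and $Z\sim\pi$. For $d_I(x,y)=I_{x\ne y}$ and $p=1$ it is the total variation distance. We write $d\wedge t=\min(d,t)$, $\pi(f)=\int f\,\mathrm d\pi$ and $\pi_A=\pi(\cdot\mid A)$. Inequalities between measures hold setwise. We assume that $\pi$ is not a point mass.

\paragraph{CRN and Markov chains} A \emph{sampler} is a Markov kernel $P$ with $\pi P=\pi$, together with a jointly measurable representation $X_n=k_{\theta_n}(X_{n-1})$ in terms of i.i.d.\ inputs $\theta_n$. We abbreviate $X_n=k_{\Theta_n}(X_0)$, where $\Theta_n=(\theta_1,\dots,\theta_n)$. Copies of the chain are \emph{CRN copies} if they share these inputs and their initial values are independent of each other and of the inputs. Throughout, $Z_n$ denotes a CRN copy with $Z_0\sim\pi$. It is used only in the analysis.

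\paragraph{Probes} A \emph{probe} is any Markov kernel $Q$ on $\X$. It is \emph{invariant} if $\pi Q=\pi$, and \emph{positive} if it is also self-adjoint and positive semidefinite on $L^2(\pi)$. Random-scan Gibbs kernels and data augmentation kernels are positive. Two constants of a probe enter our bound.

\begin{definition}\label{def:K}
For $s\ge1$, let $K_s(\pi,Q)$ be the least $K$ such that
\[
\pi(f)\le K\,\big(\sigma Q(f^s)\big)^{1/s}
\]
for all $f:\X\to[0,1]$ and all probability measures $\sigma$ with $\pi(f<1)\,\sigma\le\pi$.
\end{definition}

\begin{definition}\label{def:Lambda}
For $u\ge1$, let $\Lambda_u(Q)$ be the least $\Lambda$ such that $(Q(g^u))^{1/u}$ is $\Lambda$-Lipschitz with respect to $d$ for all $g:\X\to[0,1]$.
\end{definition}

Either constant may be infinite, and $1\le K_s(\pi,Q)\le K_1(\pi,Q)$. To interpret Definition \ref{def:K}, take $s=1$, $f=I_{A^c}$ and $\sigma=\pi_A$. It then says that a step from $\pi_A$ leaves $A$ with probability at least $\pi(A^c)/K$. The constant $\Lambda_1(Q)$ is the best one in the coalescing condition $\|Q(x,\cdot)-Q(y,\cdot)\|_{TV}\le\Lambda d(x,y)$. If $d=d_I$, then $\Lambda_u(Q)\le1$ for every probe.

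\paragraph{Conductance and isoperimetry} We normalize the conductance as
\[
\Phi(Q)=\inf_{0<\pi(A)<1}\frac{\pi_AQ(A^c)}{\pi(A^c)}.
\]
For an invariant probe, $\|Q\|_0$ is its operator norm on the mean-zero functions in $L^2(\pi)$. If $\pi$ has a density on $\R^q$, its Cheeger constant $h(\pi)$ is the largest $h$ such that $\pi^+(A)\ge h\,\pi(A)\pi(A^c)$ for all $A$, where $\pi^+$ is the Minkowski boundary measure. By the co-area inequality \cite{bh}, bounded Lipschitz functions $w$ satisfy
\begin{equation}\label{eq:cheeger}
\frac12\iint|w(x)-w(y)|\,\pi(\mathrm dx)\pi(\mathrm dy)\le\frac{\pi(|\nabla w|)}{h(\pi)}.
\end{equation}

\section{Estimating convergence rates using CRN simulation with a probe}\label{sec:main}

Our main result is the following inequality.

\begin{theorem}\label{thm:main}
Let $P$ be a sampler, $Q$ a probe and $\mu$ any distribution. Fix $n\ge1$, and take CRN copies with
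\[
X_0\sim\mu,\qquad Y_0\sim\mu P^nQ.
\]
Let $r\ge p\ge1$ and $s\ge1$. With the convention $0\cdot\infty=0$, put
\[
\lambda=\begin{cases}\Lambda_{rs}(Q)&\text{if $Q$ is invariant},\\ K_1(\pi,Q)^{\frac1{rs}}\Lambda_{rs}(Q)&\text{otherwise},\end{cases}
\]
and assume that $\lambda$ and $K_s(\pi,Q)$ are finite.
\begin{enumerate}
\item[(a)] For every $t>0$ with $\lambda t<1$,
\begin{equation}\label{eq:maina}
W_{d\wedge t,p}(\Law(X_n),\pi)\le\|d(X_n,Z_n)\wedge t\|_r\le\frac{K_s(\pi,Q)^{1/r}}{1-\lambda t}\,E[d(X_n,Y_n)^{rs}]^{\frac1{rs}}.
\end{equation}
\item[(b)] Let $1/v=1/p-1/r$, fix $x_*\in\X$, and put $D=\|d(X_n,x_*)\|_v+\|d(Z_0,x_*)\|_v$. If $\lambda D<\infty$, then
\begin{equation}\label{eq:mainb}
W_{d,p}(\Law(X_n),\pi)\le\big(\sqrt{1+\lambda D}+\sqrt{\lambda D}\big)^2\,K_s(\pi,Q)^{1/r}\,E[d(X_n,Y_n)^{rs}]^{\frac1{rs}}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:main}. The next lemma, proved in Section \ref{pf:K}, expresses the constant through standard quantities.

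\begin{lemma}\label{lem:K}
\leavevmode
\begin{enumerate}
\item[(a)] If $Q(x,\cdot)=\nu$ for all $x$ and $\pi\ll\nu$, then $K_s(\pi,Q)=K_s(\pi,\nu)$ and $\Lambda_u(Q)=0$.
\end{enumerate}
Suppose instead that $Q$ is invariant and $Q(x,\cdot)\ll\pi$ for all $x$.
\begin{enumerate}
\item[(b)] If $Q$ is positive, then $1/\Phi(Q)\le K_1(\pi,Q)\le1+1/\Phi(Q)$.
\item[(c)] In general, $K_1(\pi,Q)\le1+1/(1-\|Q\|_0)$.
\item[(d)] If $d$ is the Euclidean metric on $\R^q$ and $\pi$ has a density with $h(\pi)>0$, then $K_1(\pi,Q)\le3+8\Lambda_1(Q)/h(\pi)$.
\end{enumerate}
\end{lemma}

\begin{remark}
In case (a) of the lemma, $Y_0\sim\nu$ and $\lambda D=0$. Inequality \eqref{eq:mainb} is then exactly \eqref{eq:srb}, for all $p,r,s$ and with no additional assumption.
\end{remark}

\begin{remark}
For other probes, a factor linear in $D$ is unavoidable. Let $\pi$ be uniform on $\{0,1,R\}\subset\R$ with $R\ge2$, let $P$ be the identity, and let $\mu=\delta_0$. Let $Q$ move to each neighbouring point with probability $1/3$ and otherwise stay put. Then $\|Q\|_0=2/3$, so $K_s(\pi,Q)\le4$. Also $\lambda\le1$, $d(X_n,Y_n)\le1$, and $D\le R$ for $x_*=0$. However, $W_{d,1}(\Law(X_n),\pi)=(R+1)/3$.
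\end{remark}

We add three observations on applying the theorem.
\begin{enumerate}
\item The probe may be the sampler itself, or any other kernel for which a conductance or spectral gap bound is known. If $G$ is positive with spectral gap $\gamma$, then $Q=G^{\lceil1/\gamma\rceil}$ has $\|Q\|_0\le e^{-1}$, and the bound in Lemma \ref{lem:K}(c) is below $2.6$.
\item The condition $Q(x,\cdot)\ll\pi$ is used only for sets of $\pi$-measure zero. If it fails, as it does for Metropolis kernels on $\R^q$, the theorem still holds with the upper bounds of Lemma \ref{lem:K}(b)--(d) in place of $K_s(\pi,Q)$, provided that $\Law(Y_0)\ll\pi$. See the end of Section \ref{pf:K}.
\item The proof uses CRN only as a coupling of $\mu P^n$ and $P^n(y,\cdot)$ that is measurable in $y$. Reflection and maximal couplings can be substituted.
\end{enumerate}

Algorithm \ref{alg} produces independent copies of $d(X_N,Y_N)$. By the strong law of large numbers, the average of their $rs$-th powers converges almost surely to the expectation in Theorem \ref{thm:main} with $n=N$. Each copy costs $3N$ sampler steps and one probe step.

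\begin{algorithm}[ht]
\caption{CRN simulation with a probe}\label{alg}
\begin{algorithmic}
\For{$i=1,\dots,M$}
\State Run the sampler for $N$ iterations from $\mu$, and call the result $z$
\State Draw $y_0\sim Q(z,\cdot)$ and, independently, $x_0\sim\mu$
\For{$n=1,\dots,N$}
\State Draw a fresh input $\theta_n$
\State $x_n\gets k_{\theta_n}(x_{n-1})$, \quad $y_n\gets k_{\theta_n}(y_{n-1})$
\EndFor
\State $d_i\gets d(x_N,y_N)$
\EndFor
\State \textbf{return} $d_1,\dots,d_M$
\end{algorithmic}
\end{algorithm}

For bounded metrics no limit in $M$ is needed. The conditions on $d$ in the next theorem always hold for $d_I$. For a general metric with $0<\Lambda_1(Q)<\infty$, they hold after $d$ is replaced by $1\wedge\Lambda_1(Q)d$.

\begin{theorem}\label{thm:summary}
Let $Q$ be invariant with $K_1(\pi,Q)\le K<\infty$, and suppose that $d\le1$ and $\Lambda_1(Q)\le1$. Take CRN copies with $X_0\sim\mu$ and $Y_0\sim\mu P^NQ$. Put $\Delta_n=E[d(X_n,Z_n)]$ and $\widehat\Delta_n=E[d(X_n,Y_n)]$. Then
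\begin{equation}\label{eq:twosided}
\tfrac12\widehat\Delta_N\le\Delta_N\le4K\widehat\Delta_N,
\qquad\text{and}\qquad
|\Delta_n-\widehat\Delta_n|\le4K\widehat\Delta_N\quad\text{for all }n\ge0.
\end{equation}
For $\alpha\in(0,1)$, with probability at least $1-\alpha$ the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:ci}
W_{d,1}(\Law(X_N),\pi)\le\frac{7K}{M}\Big(\sum_{i=1}^Md_i+\log\frac1\alpha\Big)\qquad\text{for all }M\ge1\text{ simultaneously}.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:maina} with $p=r=s=1$ and $t=1/2$. Since $d\le2(d\wedge\frac12)$, this gives $\Delta_N\le4K\widehat\Delta_N$. The numbers $\Delta_n$ and $\widehat\Delta_n$ are integrals of the same $[0,1]$-valued function against $\pi$ and $\Law(Y_0)$. Hence
\[
|\Delta_n-\widehat\Delta_n|\le\|\Law(X_N)Q-\Law(Z_N)Q\|_{TV}\le\Delta_N,
\]
which proves the rest of \eqref{eq:twosided}.

Let $c=1-e^{-1}$. On $[0,1]$ we have $e^{-z}\le1-cz$, so $E[e^{-d_i}]\le e^{-c\widehat\Delta_N}$. Thus $\exp(cM\widehat\Delta_N-\sum_{i\le M}d_i)$ is a nonnegative supermartingale in $M$ that starts at $1$. By Ville's maximal inequality it stays below $1/\alpha$ with probability at least $1-\alpha$. Now \eqref{eq:ci} follows from $W_{d,1}(\Law(X_N),\pi)\le4K\widehat\Delta_N$ and $4/c<7$.
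\end{proof}

Here $\Delta_n$ is the bound that CRN would give if exact draws from $\pi$ were available. The first part of \eqref{eq:twosided} shows that our bound never exceeds $8K\Delta_N$. The second part shows that once $K\widehat\Delta_N$ is small, the simulated curve $n\mapsto\widehat\Delta_n$ is uniformly close to this ideal curve. A large $K$ therefore calls for a longer simulation, but it does not multiply the bound at earlier iterations.

The next result shows that the constant, and the term $K\log(1/\alpha)/M$ in \eqref{eq:ci}, have the right order.

\begin{prop}\label{prop:opt}
Let $d=d_I$ and fix $N\ge1$.
\begin{enumerate}
\item[(a)] Fix a probe $Q$. If $\|\Law(X_N)-\pi\|_{TV}\le C\Pr(X_N\ne Y_N)$ for all samplers and all $\mu$, then $C\ge1/\Phi(Q)$. For every probe in Lemma \ref{lem:K}(b), the constant $4K_1(\pi,Q)$ is therefore optimal within a factor of $8$.
\item[(b)] Let $\pi$ have no atoms and let $K\ge1$. There is an invariant probe with $K_1(\pi,Q)\le K$ and the following property. If a function $U(d_1,\dots,d_M)$ is a level $1-\alpha$ upper confidence bound on $\|\Law(X_N)-\pi\|_{TV}$ for all samplers and all $\mu$, then
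\[
U(0,\dots,0)\ge\tfrac12\min\{1,K\log(1/\alpha)/M\}.
\]
\end{enumerate}
\end{prop}

The proof is in Section \ref{pf:opt}.

\paragraph{The approach of Biswas, Jacob and Vanetti \cite{bjv}} Theorem 2.5 of \cite{bjv} couples a chain with a copy that is $L$ iterations ahead. It bounds the distance to stationarity at time $n$ by the sum of their expected distances at times $n,n+L,n+2L,\dots$. This has the advantage of involving no analytic constant. On the other hand, the chains must meet exactly, and the sum is an unbounded random variable whose average carries no guarantee for a fixed number of runs. Section 2.2.2 of \cite{bjv} exhibits a bimodal target for which $1000$ runs are misleading. With $Q=P^j$, Algorithm \ref{alg} is a lagged coupling with $L=N+j$. Theorem \ref{thm:summary} then shows that the first term of the sum, multiplied by $4K$, is already an upper bound. Restarting a chain from the end of an earlier run also appears in Neal's circular coupling \cite{neal}, where rapid coalescence is an assumption.

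\paragraph{The approach of Corenflos and Dau \cite{cd}} Weight harmonization bounds general $f$-divergences without a normalizing constant, in the limit of infinitely many particles. The finite-particle estimate in Theorem 4.8 of \cite{cd} involves the range of the initial importance weights and the constants of a geometric ergodicity bound for the sampler. Neither appears in \eqref{eq:ci}.

\paragraph{The approach of Lov\'asz and Simonovits \cite{ls}} A conductance bound alone gives a burn-in of order $\Phi^{-2}\log(B/\varepsilon)$ for accuracy $\varepsilon$, for a lazy reversible chain started from $\mu\le B\pi$. Typically $\log B$ grows with the dimension. One could run the probe this long to make $Y_0$ nearly stationary. Theorem \ref{thm:main} uses a single step instead, does not involve $B$, and has a constant linear in $1/\Phi$. Restrictions of $\pi$ to sets of small conductance, which drive both our upper and lower bounds, are the standard examples of metastable and locally stationary distributions \cite{jlmv,lmrrw}.

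\section{Gibbs sampler for an Ising model}\label{sec:ising}

Our first example has a constant that does not depend on the dimension, and it allows a rigorous comparison with \eqref{eq:srb}.

\begin{example}[Ising model]
Let $\pi(x)\propto\exp(\frac12x^TJx+H^Tx)$ on $\{-1,1\}^q$, with $J$ symmetric. Let $G$ be the random-scan Gibbs kernel, which redraws one uniformly chosen spin from its conditional distribution.
\end{example}

Eldan, Koehler and Zeitouni \cite[Theorem 1]{ekz} prove that $G$ has spectral gap at least $\gamma/q$ whenever $0\preceq J\preceq(1-\gamma)I_q$ with $\gamma>0$. This condition allows interactions of both signs.

\begin{lemma}\label{lem:ising}
Suppose that $G$ has spectral gap at least $\gamma/q$, and let $Q=G^{\lceil q/\gamma\rceil}$. For every sampler $P$ and every $\mu$, CRN copies with $X_0\sim\mu$ and $Y_0\sim\mu P^nQ$ satisfy
\begin{equation}\label{eq:ising}
\|\Law(X_n)-\pi\|_{TV}\le11\Pr(X_n\ne Y_n).
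\end{equation}
\end{lemma}

\begin{proof}
The kernel $G$ is an average of orthogonal projections, so it is positive and $\|Q\|_0\le e^{-1}$. Lemma \ref{lem:K}(c) gives $K_1(\pi,Q)<2.6$. Apply \eqref{eq:twosided}.
\end{proof}

The sampler in this lemma need not be $G$. It could be a systematic scan or a cluster algorithm, for example. For the comparison we take a case in which both bounds can be evaluated by hand.

\begin{prop}\label{prop:sep}
Consider a graph on $q$ vertices that has a perfect matching and maximum degree $m$. Let $\pi(x)\propto\exp(b\sum_{\{i,j\}}x_ix_j)$, where the sum is over edges and $0<b\le1/(4m)$. Let $P=G$, where the copies share the chosen site and the uniform variable used to redraw it by inversion. Let $\mu$ be arbitrary.
\begin{enumerate}
\item[(a)] Lemma \ref{lem:ising} applies with $Q=G^{2q}$, and the right side of \eqref{eq:ising} is at most $11q\,e^{-3n/(4q)}$.
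\item[(b)] For every product distribution $\nu\gg\pi$ and all $r,s\ge1$, the right side of \eqref{eq:srb} with $d=d_I$ is at least $1$ whenever
\[
n\le(q-1)\Big(\frac q4\tanh^2b-\log4\Big).
\]
\end{enumerate}
\end{prop}

The proof is in Section \ref{pf:sep}.

For fixed $b$ and $m$, the new bound certifies a burn-in of order $q\log q$, which is the true order from the worst initial state \cite{hs}. The bound \eqref{eq:srb} needs order $q^2$ iterations, and increasing $r$ does not help. The number of simulations is also free of the dimension. If $N\ge\frac43q\log(qM/\alpha)$, then all $M$ pairs coalesce with probability at least $1-\alpha$, and in that case the right side of \eqref{eq:ci} is below $19\log(1/\alpha)/M$.

\section{Gibbs sampler for a Bayesian logistic regression model}\label{sec:logit}

Our second example has a continuous state space, and the sampler serves as its own probe. The CRN copies are not required to meet.

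\begin{example}[Bayesian logistic regression]
Let $\mathbf X\in\R^{k\times q}$ be a nonzero design matrix with rows $\mathbf x_i^T$. Given $\beta\in\R^q$, the responses $y_i\in\{0,1\}$ are independent with $\Pr(y_i=1\mid\beta)=1/(1+e^{-\mathbf x_i^T\beta})$. The prior is $\beta\sim N_q(0,\Sigma)$, and $\pi$ is the posterior.
\end{example}

The P\'olya-Gamma Gibbs sampler \cite{psw} moves from $\beta_{n-1}$ to $\beta_n$ in two stages.
\begin{enumerate}
\item Draw $\omega_i\sim PG(1,\mathbf x_i^T\beta_{n-1})$ independently for $i=1,\dots,k$.
\item Draw $\beta_n\sim N_q(V_\omega\mathbf X^T(y-\frac12\mathbf 1),V_\omega)$, where $V_\omega=(\mathbf X^T\mathrm{diag}(\omega)\mathbf X+\Sigma^{-1})^{-1}$.
\end{enumerate}
Call this kernel $P$. Lee and Zhang \cite{lz} bound its mixing time by combining one-step overlap with isoperimetry. We use the same two ingredients to compute our constants. Put
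\[
d(\beta,\beta')=|\Sigma^{-1/2}(\beta-\beta')|,\qquad\xi=\|\mathbf X\Sigma^{1/2}\|_{\mathrm{op}},\qquad K=3+1.3\,\xi.
\]

\begin{lemma}\label{lem:logit}
Take CRN copies with $\beta_0\sim\mu$ arbitrary and $\beta'_0\sim\mu P^{n+1}$. Then
\begin{align}
\|\Law(\beta_{n+1})-\pi\|_{TV}&\le4K\,E\Big[1\wedge\frac\xi4d(\beta_n,\beta_n')\Big],\label{eq:logittv}\\
W_{d,1}(\Law(\beta_n),\pi)&\le(2+\xi D)\sqrt K\,E[d(\beta_n,\beta'_n)^2]^{1/2},\label{eq:logitw}
\end{align}
where $D=\sqrt q+E[d(\beta_n,\hat\beta)^2]^{1/2}$ and $\hat\beta$ is the posterior mode.
\end{lemma}

The proof is in Section \ref{pf:logit}.

Both inequalities hold for every design and every response vector. The constant $K$ requires one singular value and no integration. It stays bounded in the usual high-dimensional scaling, where $\Sigma=I_q/q$, $\|\mathbf X\|_{\mathrm{op}}=O(\sqrt k+\sqrt q)$ and $k=O(q)$. The finite-sample form \eqref{eq:ci} applies to \eqref{eq:logittv} with the metric $1\wedge\xi d/4$.

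\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Invariance of the probe enters through the following fact.

\begin{lemma}\label{lem:inv}
Let $Q$ be invariant, $f:\X\to[0,1]$, $A=\{f<1\}$ and $a=\pi(A)>0$. If $\sigma$ is a probability measure with $a\sigma\le\pi$, then $\pi_A(f)\le\sigma Q(f)$.
\end{lemma}

\begin{proof}
We have $a\,\sigma Q\le\pi Q=\pi$. The function $1-f$ is nonnegative and vanishes outside $A$, so $\sigma Q(1-f)\le\pi(1-f)/a=\pi_A(1-f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u=rs$, $\rho=\mu P^n$ and $\varepsilon=\|d(X_n,Y_n)\|_u$. We may assume that $\varepsilon<\infty$. Define
\[
\phi(y)=\|d(X_n,k_{\Theta_n}(y))\|_u.
\]
By Tonelli's theorem, every further CRN copy $V_n$ satisfies
\begin{equation}\label{eq:phi}
\|d(X_n,V_n)\|_u=\|\phi(V_0)\|_u.
\end{equation}
Fix $t>0$ with $\lambda t<1$, and let
\[
g=1\wedge(\phi/t),\qquad A=\{g<1\},\qquad a=\pi(A).
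\]
Thus $A$ is the set of starting points that CRN brings within $L^u$ distance $t$ of $X_n$. Since $Y_0\sim\rho Q$, equation \eqref{eq:phi} gives
\begin{equation}\label{eq:observed}
\big(\rho Q(g^u)\big)^{1/u}\le\varepsilon/t.
\end{equation}

\medskip\noindent\textbf{Step 1: Replace $\rho$ by a measure dominated by a multiple of $\pi$.} We claim that there is a probability measure $\sigma$ with
\begin{equation}\label{eq:claim}
a\sigma\le\pi\qquad\text{and}\qquad S:=\big(\sigma Q(g^u)\big)^{1/u}\le\frac{\varepsilon}{t(1-\lambda t)}.
\end{equation}
If $a=0$, take $\sigma=\rho$ and use \eqref{eq:observed}. If $a>0$, take $\sigma=\pi_AP^n$, so that $a\sigma\le\pi P^n=\pi$. Let $V_n$ be a CRN copy with $V_0\sim\pi_A$. Then $V_n\sim\sigma$. Because $\phi=tg$ on $A$, equation \eqref{eq:phi} gives
\[
\|d(X_n,V_n)\|_u=t\,\pi_A(g^u)^{1/u}.
\]
The function $F=(Q(g^u))^{1/u}$ is $\Lambda_u(Q)$-Lipschitz. By Minkowski's inequality and \eqref{eq:observed},
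\begin{equation}\label{eq:mink}
S=\|F(V_n)\|_u\le\|F(X_n)\|_u+\Lambda_u(Q)\|d(X_n,V_n)\|_u\le\frac\varepsilon t+t\,\Lambda_u(Q)\,\pi_A(g^u)^{1/u}.
\end{equation}

The last term is at most $\lambda tS$. This is clear if $\Lambda_u(Q)=0$. If $Q$ is invariant, Lemma \ref{lem:inv} with $f=g^u$ gives $\pi_A(g^u)\le S^u$. In the remaining case $K_1(\pi,Q)$ is finite, and since $g=1$ outside $A$, Definition \ref{def:K} gives
\[
\pi_A(g^u)\le\pi(g^u)\le K_1(\pi,Q)S^u.
\]
So \eqref{eq:mink} yields $S\le\varepsilon/t+\lambda tS$ in all cases. As $S\le1$ is finite, \eqref{eq:claim} follows.

\medskip\noindent\textbf{Step 2: Pass from $\sigma Q$ to $\pi$.} Since $\{g^r<1\}=A$, Definition \ref{def:K} applies to $f=g^r$ and $\sigma$. It gives $\pi(g^r)\le K_s(\pi,Q)S^r$. Since $r\le u$, we have $\|d(X_n,k_{\Theta_n}(y))\wedge t\|_r\le\phi(y)\wedge t=tg(y)$ for every $y$. Integrating the $r$-th power against $\pi$,
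\[
\|d(X_n,Z_n)\wedge t\|_r\le t\,\pi(g^r)^{1/r}\le K_s(\pi,Q)^{1/r}\,tS\le\frac{K_s(\pi,Q)^{1/r}\varepsilon}{1-\lambda t}.
\]
As $Z_n\sim\pi$ and $p\le r$, this proves (a).

\medskip\noindent\textbf{Step 3: Remove the truncation.} Write $T=d(X_n,Z_n)$. If $\lambda=0$, let $t\to\infty$ in (a) and use monotone convergence. If $\lambda>0$, note that $T=(T\wedge t)\max(1,T/t)$ and $\|T\|_v\le D$. H\"older's inequality gives
\[
W_{d,p}(\Law(X_n),\pi)\le\|T\|_p\le\Big(1+\frac Dt\Big)\|T\wedge t\|_r\le\frac{1+D/t}{1-\lambda t}\,K_s(\pi,Q)^{1/r}\varepsilon.
\]
With $\tau=\lambda t$, the last fraction equals $\lambda D/\tau+(1+\lambda D)/(1-\tau)$. Its infimum over $0<\tau<1$ is $(\sqrt{\lambda D}+\sqrt{1+\lambda D})^2$, which proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:K}}\label{pf:K}

\begin{proof}
In (a), $Q(g^u)$ is constant, so $\Lambda_u(Q)=0$. Also $\sigma Q=\nu$ for every $\sigma$, and $\sigma=\pi$ is allowed for every $f$. Hence $K_s(\pi,Q)=\sup_f\pi(f)/\|f\|_{L^s(\nu)}$, which equals $K_s(\pi,\nu)$ by duality.

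For the other parts, take $f$ and $\sigma$ as in Definition \ref{def:K}, and put $A=\{f<1\}$ and $a=\pi(A)$. If $a=0$, then $\sigma Q(f)=1$ because $\sigma Q\ll\pi$. If $a=1$, then $\sigma Q=\sigma=\pi$. In both cases the inequality in Definition \ref{def:K} holds with $K=1$. So let $0<a<1$, and put $\ell=\sigma Q(A^c)\le\sigma Q(f)$. If we show that
\begin{equation}\label{eq:escape}
1-a\le C\ell,
\end{equation}
then Lemma \ref{lem:inv} gives
\[
\pi(f)=a\,\pi_A(f)+(1-a)\le(1+C)\,\sigma Q(f).
\]
It therefore suffices to prove \eqref{eq:escape} with the appropriate $C$ in each case.

Let $g=a\,\mathrm d\sigma/\mathrm d\pi$, so that $0\le g\le1$ and $\pi(g)=a$. Write $\mathcal B(f_1,f_2)=\mathrm{Cov}_\pi(f_1,Qf_2)$. By invariance,
\begin{equation}\label{eq:cov}
a\ell=\pi(g\,QI_{A^c})=a(1-a)-\mathcal B(g,I_A).
\end{equation}

\medskip\noindent\textbf{Part (b).} The form $\mathcal B$ is symmetric and positive semidefinite. By the definition of $\Phi=\Phi(Q)$, every set $A'$ satisfies
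\[
0\le\mathcal B(I_{A'},I_{A'})\le(1-\Phi)\pi(A')(1-\pi(A')).
\]
In particular $\Phi\le1$. Now $g=\int_0^1I_{g>z}\,\mathrm dz$. Convexity of the quadratic form and concavity of $y(1-y)$ give
\[
\mathcal B(g,g)\le(1-\Phi)\int_0^1\pi(g>z)\big(1-\pi(g>z)\big)\,\mathrm dz\le(1-\Phi)a(1-a).
\]
By the Cauchy--Schwarz inequality for $\mathcal B$, we get $\mathcal B(g,I_A)\le(1-\Phi)a(1-a)$. So \eqref{eq:cov} gives \eqref{eq:escape} with $C=1/\Phi$. The lower bound on $K_1(\pi,Q)$ follows by taking $f=I_{A^c}$ and $\sigma=\pi_A$ in Definition \ref{def:K}.

\medskip\noindent\textbf{Part (c).} Both $g$ and $I_A$ have variance at most $a(1-a)$, so $\mathcal B(g,I_A)\le\|Q\|_0\,a(1-a)$. Hence \eqref{eq:escape} holds with $C=1/(1-\|Q\|_0)$.

\medskip\noindent\textbf{Part (d).} We adapt the overlap and isoperimetry argument of \cite{ls} to a general $\sigma$. The function $F=QI_{A^c}$ is $\Lambda_1(Q)$-Lipschitz and has mean $1-a$. Therefore
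\begin{equation}\label{eq:flows}
\pi(gF)=a\ell=\pi\big((1-g)(1-F)\big),
\end{equation}
and adding the two sides shows that $\pi(\min(F,1-F))\le2a\ell$.

Let $\psi(z)=4\int_0^z\min(y,1-y)\,\mathrm dy$ and $w=\psi(F)$. The chain rule gives $\pi(|\nabla w|)\le8\Lambda_1(Q)\,a\ell$. Since $\psi(0)=0$, $\psi(1)=1$ and $0\le\psi'\le2$, we also have $w\le2F$ and $1-w\le2(1-F)$. Using $|g(y)-g(x)|\le1$ and then \eqref{eq:flows},
\begin{align*}
\frac12\iint|w(x)-w(y)|\,\pi(\mathrm dx)\pi(\mathrm dy)
&\ge\frac12\iint(g(y)-g(x))(w(x)-w(y))\,\pi(\mathrm dx)\pi(\mathrm dy)\\
&=a\,\pi(w)-\pi(gw)\\
&=a(1-a)-a\,\pi\big((1-g)(1-w)\big)-(1-a)\,\pi(gw)\\
&\ge a(1-a)-2a\ell.
\end{align*}
Combining this with \eqref{eq:cheeger} gives \eqref{eq:escape} with $C=2+8\Lambda_1(Q)/h(\pi)$.
\end{proof}

The assumption $Q(x,\cdot)\ll\pi$ was used only when $a=0$. Suppose that $a=0$ in the proof of Theorem \ref{thm:main} and that $\Law(Y_0)\ll\pi$. Then $\phi(Y_0)\ge t$ almost surely, so $\varepsilon\ge t$ and \eqref{eq:maina} holds with any constant at least $1$ in place of $K_s(\pi,Q)$. This justifies the second observation in Section \ref{sec:main}.

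\subsection{Proof of Proposition \ref{prop:opt}}\label{pf:opt}

\begin{proof}
Fix $A$ with $0<\pi(A)<1$. Let $\theta=(\theta',\theta'')\sim\pi_A\otimes\pi_{A^c}$, and put $k_\theta(x)=\theta'$ for $x\in A$ and $k_\theta(x)=\theta''$ otherwise. This sampler preserves $\pi$. With $\mu=\pi_A$ we have $X_N\sim\pi_A$, and the copies coalesce exactly when $Y_0\in A$. Hence
\[
\|\Law(X_N)-\pi\|_{TV}=\pi(A^c),\qquad\Pr(X_N\ne Y_N)=\pi_AQ(A^c).
\]
Varying $A$ gives $C\ge1/\Phi(Q)$. A probe in Lemma \ref{lem:K}(b) has $\Phi(Q)\le1$, so $4K_1(\pi,Q)\le8/\Phi(Q)$. This proves (a).

For (b), let $Q(x,\cdot)=(1-1/K)\delta_x+\pi/K$. Then $\sigma Q\ge\pi/K$ for every $\sigma$, so $K_1(\pi,Q)\le K$. Choose $A$ with $\pi(A^c)=z:=\frac12\min\{1,K\log(1/\alpha)/M\}$, and use the sampler above. Since $0<z/K\le1/2$, all of the $d_i$ vanish with probability
\[
(1-z/K)^M>e^{-2Mz/K}\ge\alpha.
\]
The true distance is $z$, so a valid confidence bound has $U(0,\dots,0)\ge z$.
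\end{proof}

\subsection{Proof of the proposition related to the Ising model}\label{pf:sep}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
(a) Let $J$ be $b$ times the adjacency matrix, plus $bmI_q$. This matrix represents $\pi$ and satisfies $0\preceq J\preceq\frac12I_q$, so Lemma \ref{lem:ising} applies with $\gamma=1/2$.

The rest is the standard contraction estimate. Site $i$ is set to $+1$ with probability $\frac12(1+\tanh(b\sum_{j\sim i}x_j))$, and changing one neighbour changes this by at most $b$. The number $T_n$ of sites at which the copies disagree therefore satisfies
\[
E[T_{n+1}\mid X_n,Y_n]\le\Big(1-\frac{1-bm}q\Big)T_n\le\Big(1-\frac3{4q}\Big)T_n.
\]
Hence $\Pr(X_n\ne Y_n)\le E[T_n]\le qe^{-3n/(4q)}$.

(b) The right side of \eqref{eq:srb} is $(K_s(\pi,\nu)^s\Pr(X_n\ne Y_n))^{1/(rs)}$. We bound the two factors from below.

Put $\delta=1-\max_x\nu(x)>0$. By independence, $\Pr(X_0\ne Y_0)\ge\delta$. A disagreement persists until its site is chosen, so
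\begin{equation}\label{eq:sep1}
\Pr(X_n\ne Y_n)\ge\delta(1-1/q)^n\ge\delta e^{-n/(q-1)}.
\end{equation}

Let $w=\mathrm d\pi/\mathrm d\nu$. For $s>1$, Jensen's inequality gives $K_s(\pi,\nu)^s=\pi(w^{1/(s-1)})^{s-1}\ge e^{\mathrm{KL}(\pi\|\nu)}$. The same bound holds for $K_1(\pi,\nu)=\max w$. Let $\pi_0$ be the uniform distribution and $\nu_i$ the marginals of $\nu$. Each spin is uniform under $\pi$, so
\[
e^{\mathrm{KL}(\pi\|\nu)}=e^{\mathrm{KL}(\pi\|\pi_0)}\prod_{i=1}^q\big(4\nu_i(1)\nu_i(-1)\big)^{-1/2}.
\]
We have $4\nu_i(1)\nu_i(-1)\le\min(1,4\delta)$ for each $i$. Since $q\ge2$, the product is at least $1/(4\delta)$.

By Griffiths' inequality \cite{griffiths}, deleting edges does not increase spin correlations, so $\pi(x_ix_j)\ge\tanh b$ on each edge. The law of $(x_i,x_j)$ is then at total variation distance at least $\frac12\tanh b$ from uniform. By Pinsker's inequality its relative entropy is at least $\frac12\tanh^2b$. Subadditivity of entropy over the $q/2$ edges of a perfect matching gives $\mathrm{KL}(\pi\|\pi_0)\ge\frac q4\tanh^2b$. Together with \eqref{eq:sep1},
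\[
K_s(\pi,\nu)^s\Pr(X_n\ne Y_n)\ge\frac14\exp\Big(\frac q4\tanh^2b-\frac n{q-1}\Big),
\]
which is at least $1$ in the stated range.
\end{proof}

\subsection{Proof of the lemma related to the logistic regression model}\label{pf:logit}

\begin{proof}[Proof of Lemma \ref{lem:logit}]
We take $Q=P$. This probe is invariant, and $P(\beta,\cdot)\ll\pi$ because $P(\beta,\cdot)$ has a Lebesgue density and the density of $\pi$ is positive.

\medskip\noindent\textbf{Step 1: Bound $\Lambda_1(P)$ and $\Lambda_2(P)$.} The density of $PG(1,c)$ is $f_c(\omega)=\cosh(c/2)e^{-c^2\omega/2}f_0(\omega)$ \cite{psw}. With $\bar c=(c+c')/2$, it follows that
\[
\int\sqrt{f_cf_{c'}}=\frac{\sqrt{\cosh(c/2)\cosh(c'/2)}}{\cosh\big(\frac12\sqrt{\bar c^2+(c-c')^2/4}\big)}\ge e^{-(c-c')^2/32}.
\]
Indeed, the numerator is at least $\cosh(\bar c/2)$ by log-convexity, and $z\mapsto\log\cosh(\sqrt z/2)$ has derivative at most $1/8$. Let $p_\beta$ be the joint density of $\omega$ given $\beta$. Multiplying over the $k$ coordinates,
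\[
\int\big(\sqrt{p_\beta}-\sqrt{p_{\beta'}}\big)^2\le2\big(1-e^{-|\mathbf X(\beta-\beta')|^2/32}\big)\le\frac{\xi^2d(\beta,\beta')^2}{16}.
\]
The second stage of the sampler depends on $\beta$ only through $\omega$. Total variation distance is at most $\|\sqrt{p_\beta}-\sqrt{p_{\beta'}}\|_{L^2}$, so $\Lambda_1(P)\le\xi/4$. For $0\le g\le1$ we can write $(P(g^2)(\beta))^{1/2}=\|\tilde g\sqrt{p_\beta}\|_{L^2}$, where $\tilde g(\omega)\in[0,1]$ does not depend on $\beta$. The triangle inequality then gives $\Lambda_2(P)\le\xi/4$.

\medskip\noindent\textbf{Step 2: Bound $K_1(\pi,P)$.} In the coordinates $z=\Sigma^{-1/2}\beta$, the metric $d$ is Euclidean and $\pi\propto e^{-U}$ with $\nabla^2U\succeq I_q$. Let $f_N$ and $F_N$ be the standard normal density and distribution function. The Bakry--Ledoux inequality \cite{bl} states that such a measure satisfies $\pi^+(A)\ge f_N(F_N^{-1}(\pi(A)))$. Comparing the Gaussian measure of a centred square with that of its inscribed disc gives $(2F_N(y)-1)^2\ge1-e^{-y^2/2}$. This rearranges to
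\[
f_N(y)\ge4f_N(0)F_N(y)(1-F_N(y)).
\]
Hence $h(\pi)\ge4f_N(0)>1.59$, and Lemma \ref{lem:K}(d) gives $K_1(\pi,P)\le3+2\xi/1.59\le K$.

\medskip\noindent\textbf{Step 3: Apply the theorems.} For the metric $\bar d=1\wedge\xi d/4$, Step 1 gives $\|P(\beta,\cdot)-P(\beta',\cdot)\|_{TV}\le\bar d(\beta,\beta')$. Thus $\|\Law(\beta_{n+1})-\pi\|_{TV}\le W_{\bar d,1}(\Law(\beta_n),\pi)$, and \eqref{eq:logittv} follows from Theorem \ref{thm:summary}.

Let $\hat z=\Sigma^{-1/2}\hat\beta$. Integration by parts and strong convexity give
\[
q=\int\langle\nabla U(z),z-\hat z\rangle\,\pi(\mathrm dz)\ge\int|z-\hat z|^2\,\pi(\mathrm dz).
\]
Now apply \eqref{eq:mainb} with $p=s=1$, $r=v=2$, $x_*=\hat\beta$ and $\lambda\le\xi/4$. Since $(\sqrt{1+y}+\sqrt y)^2\le2+4y$, this gives \eqref{eq:logitw}.
\end{proof}

\end{document}
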